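# Collective Oscillations of Affinity Propagation: a Nearly Cubic Lower Bound at Extensive Penalty for Most Damping Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of *Affinity Propagation* (AP) on $N$ points is usually counted as $O(N^2)$, even when the penalty grows like $N$ to keep the number of clusters bounded. We analyze the message passing itself in this regime, for the standard algorithm: dense similarities, zero initial messages, damped parallel updates and exact arithmetic. The messages synchronize and fire in bursts. Up to small errors, the burst amplitudes follow an explicit one-dimensional map, which ignores the data and is expanding when the damping factor exceeds $1/2$.

Consider an i.i.d. sample in fixed dimension, with squared Euclidean distances, from any law with infinite support and finite moments. Take any penalty for which the optimal clustering has a bounded number of exemplars, and any $\beta<1$. We prove that, for all damping factors in $(1/2,1)$ outside a set of vanishing measure, AP declares either no point or every point an exemplar at each of its first $N^\beta$ iterations. It then needs at least $N^{3-o(1)}$ operations, however well separated the clusters are. Moreover, for every fixed damping factor in $[1/2,1)$, the usual stopping rule returns $N$ singletons once $N$ is large.

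## 1 Introduction

Belief propagation [1] is exact on trees, and on other graphs its max-product fixed points have some local optimality properties [2]. Much less is known about the time needed to reach them. On dense graphs the best understood case is the assignment problem. There the algorithm converges when the optimum is unique [3], and on random instances a number of iterations independent of the size gives a nearly optimal answer [4]. The *affinity propagation* algorithm of Frey and Dueck [5] applies the same method to clustering. One iteration costs of order $N^2$ operations, and this is commonly quoted as the cost of the algorithm.

Furtlehner, Sebag and Zhang [6] studied how AP scales with the size of the data set. They observed that the penalty paid for each exemplar has to be proportional to $N$ if the clustering is to remain the same as points are added. Their analysis of this thermodynamic limit rests on two premises. A call to AP has quadratic cost, and for a suitable penalty it yields the right number of clusters as $N\to\infty$. In both premises AP is treated as a device that minimizes its energy, and the iterations are not examined.

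In practice the iterations may oscillate, which is why they are damped [5, 7], and heuristics have been proposed to adapt the damping [8]. The energy is NP-hard to minimize (see e.g. [9]), but this says nothing about well separated clusters. For other message-passing schemes, there are particular models that no damping stabilizes [10], and chaotic transients have been observed in iterative decoders [11]. The closest phenomenon we know of is the instability of parallel approximate message passing when the matrix has a nonzero mean [12]. We are not aware of a published analysis of the AP iterations at large $N$.

In this paper we carry out this analysis and find that the two premises are incompatible for most damping factors. Suppose that the penalty exceeds the dissimilarities by a factor $N^b$, with $0<b\le1$, and that a mild condition on nearest neighbours holds. Then, for most damping factors in $(1/2,1)$, the output of the standard algorithm carries no information on the data during $N^{b-o(1)}$ iterations. This holds for *every* such data set, including the easiest ones. The proof reduces the $2N^2$ messages to a perturbed expanding map of an interval, and then excludes the damping factors whose orbit comes too close to a discontinuity. Parameter exclusion goes back to [13, 14], see [15] for piecewise expanding maps, and our counting of intervals follows ideas of [16, 17].

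The paper is organized as follows. Section 2 recalls the algorithm and specifies the scaling regime. Section 3 describes the oscillation and computes its return map. Section 4 bounds its lifetime from below, which is the main result (Theorem 4.2). The longer proofs are in the appendices.

## 2 Affinity propagation with a large penalty

### 2.1 The damped updates

Let $S(i,k)$, $1\le i,k\le N$, be the similarities, let $\lambda$ be the damping factor, and put $\varepsilon=1-\lambda$. The responsibilities $r_t$ and availabilities $a_t$ vanish at $t=0$ and are updated as in [5, 7]:

$$r_{t+1}(i,k)=\lambda r_t(i,k)+\varepsilon\Big[S(i,k)-\max_{l\ne k}\big(a_t(i,l)+S(i,l)\big)\Big],$$

$$a_{t+1}(i,k)=\lambda a_t(i,k)+\varepsilon\min\Big(0,\ r_{t+1}(k,k)+\sum_{l\notin\{i,k\}}r_{t+1}(l,k)_+\Big),\qquad i\ne k,$$

$$a_{t+1}(k,k)=\lambda a_t(k,k)+\varepsilon\sum_{l\ne k}r_{t+1}(l,k)_+ .$$

We call the quantity multiplied by $\varepsilon$ the *target* of the message. The *residual* at time $t$ is the largest distance between a message and its target, all targets being evaluated on the messages of time $t$. It vanishes exactly at fixed points.

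Three rules are in use to declare $i$ an exemplar:

1. $a_t(i,i)+r_t(i,i)>0$;
2. $k=i$ maximizes $a_t(i,k)+r_t(i,k)$;
3. $k=i$ maximizes $a_t(i,k)+S(i,k)$.

The output at time $t$ is called *trivial* if, under each rule, either no point or every point is an exemplar.

### 2.2 The scaling regime

Write $S(i,k)=-d_{ik}$ for $i\ne k$ and $S(k,k)=-P-d_{kk}$, where $P>0$ is the penalty. The terms $d_{kk}$ allow for slightly unequal preferences. Given $b\in(0,1]$, we make two hypotheses.

- **(S1)** $0\le d_{ik}\le PN^{-b}$ for all $i,k$.
- **(S2)** $\sum_{i\ne k}\big(\min_{l\notin\{i,k\}}d_{il}-d_{ik}\big)_+\le PN^{-b}$ for all $k$.

The second excludes a point that is the nearest neighbour of very many others by a wide margin. Neither symmetry nor a triangle inequality is required. Both hypotheses are automatic when few clusters are sought in a large sample.

**Proposition 2.1.** *Let $z_1,z_2,\dots$ be i.i.d. in $\mathbb R^D$, from a law with finite moments of all orders whose support has more than $K$ points. Let $d_{ik}=|z_i-z_k|^2$ and $b<1$. Almost surely, for $N$ large, (S1) and (S2) hold for every $P$ such that the energy*

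$$P\,|\mathcal C|+\sum_{i\le N}\min_{k\in\mathcal C}d_{ik}$$

*is minimized by a set $\mathcal C$ of at most $K$ exemplars.*

*Proof.* Choose $K+1$ points of the support, at mutual distances larger than some $8\varrho>0$. One of the balls of radius $4\varrho$ around them contains no exemplar. Add an exemplar in the concentric ball of radius $\varrho$. The cost of each sample point of that ball drops from at least $9\varrho^2$ to at most $4\varrho^2$. By optimality and the law of large numbers, $P/N$ is bounded below by a positive constant.

On the other hand $\max d_{ik}\le N^{o(1)}$ by the Borel–Cantelli lemma, which gives (S1). A point contributes to (S2) only if $z_k$ is its unique nearest neighbour. Two such points are seen from $z_k$ under an angle larger than $60^\circ$, so there are at most $3^D$ of them. ∎

## 3 Collective oscillations

### 3.1 Bursts

The updates are homogeneous in $S$, so we take $P=1$ in all computations. We assume (S1) and (S2), fix $0<\gamma<b/4$, and set

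$$\delta=N^{-b},\qquad \sigma=\gamma/8,\qquad \ell=\log(1/\lambda),\qquad L=\frac{\log N}{\ell}.$$

In this section $2/5\le\lambda\le1-N^{-c}$, where $c>0$ is small in terms of $b$ and $\gamma$. Then $\varepsilon\le\ell\le2\varepsilon$.

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $b$ and $\gamma$, and not on $c$. The letter $Q$ stands for a factor $N^{Cc}$, which may change from line to line. It absorbs fixed powers of $L$ and $1/\varepsilon$, and $c$ is chosen so small that always $Q\le N^{\sigma/2}$. Finally $N$ is large in terms of $b,\gamma,c$. All estimates are uniform in $S$, in $\lambda$ and in time.

A time $t\ge2$ is *quiet* if $r_t(i,k)\le0$ for all $i\ne k$. It is a *burst* if $r_t(i,k)\ge3/N$ for all $i\ne k$. The *amplitude* of a burst is the mean of these $N(N-1)$ numbers.

The mechanism is the following. A burst of amplitude $x$ raises every self-availability to about $\varepsilon Nx$. Every point then regards itself as an exemplar, and the responsibilities become very negative. During the quiet period that follows, the self-availabilities decay geometrically and the other availabilities relax to $-1/2$. The responsibilities therefore head for $+1/2$. They cross zero together, with a speed that does not decrease with $N$, and the overshoot is the next burst.

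### 3.2 The return map

Let $t_m$ and $x_m$ be the time and amplitude of the $m$-th burst. *Cycle $m$* is the period from $t_m$ until just before the next burst. Define

$$G(\Lambda)=\frac12+\frac\varepsilon\lambda\sum_{j\ge0}\Big(\Lambda-\frac{\lambda^{-j}}2\Big)_+ ,$$

$$\Lambda_m=\varepsilon Nx_m,\qquad \chi_m=\frac{\log(2\Lambda_m)}\ell,\qquad \varphi_m=\frac{\log (2G(\Lambda_m))}\ell,\qquad \tau_m=\lceil\varphi_m\rceil,$$

$$\eta_m=\delta/x_m,\qquad g_m=N^\sigma\eta_m+N^{3\sigma}\delta .$$

Here $\chi_m$ is the time that the self-availabilities take to fall to $1/2$, and $\varphi_m$ is the time that the responsibilities take to return to zero. The data matter only if one of these is very close to an integer. We call cycle $m$ *clean* if $\operatorname{dist}(\varphi_m,\mathbb Z)\ge g_m$, and *sharp* if $\operatorname{dist}(\chi_m,\mathbb Z)\ge g_m$.

**Proposition 3.1.** *There is no exemplar at time $1$, and $t_1=2$ is a burst of amplitude $x_1=\varepsilon^3+O(\delta)$. Let $m\ge1$, and suppose that cycles $1,\dots,m-1$ are clean.*

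*(a) Under all three rules, every point is an exemplar at the times $t_m+j$ with $0\le j\le\chi_m-g_m$.*

*(b) If cycle $m$ is clean, then $t_{m+1}=t_m+\tau_m$, all times in between are quiet, and*

$$x_{m+1}=\frac12-y_m+O(Q\eta_m),\qquad y_m=\lambda^{\tau_m}G(\varepsilon Nx_m)=\frac12\lambda^{\tau_m-\varphi_m}.\tag{3.1}$$

*Moreover $N^{2\sigma}\delta\le x_{m+1}\le\varepsilon/2$, and the residual is at least $1/10$ throughout the cycle.*

*(c) If cycle $m$ is clean and sharp, the output is trivial throughout the cycle.*

*Proof.* See Appendix A. ∎

The data enter (3.1) only through the error term. The first cycle is already enough to mislead the usual stopping rule.

**Proposition 3.2.** *Fix $\lambda\in[1/2,1)$ and $w\ge2$. Suppose that AP is stopped when its set of exemplars has been the same for $w$ consecutive iterations. Under (S1) and (S2), and for $N$ large, it returns $N$ singletons.*

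*Proof.* There is no exemplar at time $1$. By Proposition 3.1(a), every point is an exemplar for $2\le t\le\log(2\varepsilon^4N)/\ell$, and this bound tends to infinity. ∎

From now on we let the algorithm run. The map (3.1) is piecewise linear, with slope close to $-y_m/x_m$, and the infimum of $y_m/x_m$ over the allowed ranges is $\lambda/\varepsilon$. For $\lambda<1/2$ a branch may therefore be contracting, and the oscillation may be permanent.

**Proposition 3.3.** *Let $\lambda=2/5$. For infinitely many $N$, and for every $S$ satisfying (S1) and (S2), the residual is at least $P/10$ at all times $t\ge2$.*

*Proof.* Take $N$ large such that $\kappa=\varepsilon^2NL\lambda^{\tau-1}$ lies in $[0.95,0.96]$ for some integer $\tau$. There are infinitely many such $N$. Let $J=[0.211,0.2999]$, which contains $x_1=0.216+o(1)$. By (A.4) below, $\lambda^\tau G(\varepsilon Nx)=\kappa x+o(1)$ uniformly on $J$. This number lies in $[0.2004,0.288]$, strictly inside $(\lambda/2,1/2)$. So if $x_m\in J$, cycle $m$ is clean, $\tau_m=\tau$, and $x_{m+1}\in J$ by (3.1). ∎

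## 4 Lifetime of the oscillating phase

The damping factors used in practice are at least $1/2$. For $\lambda>1/2$ every branch of (3.1) is expanding. The error term is then amplified at each cycle, and the orbit of the unperturbed map soon ceases to predict the true one. We use the expansion instead to show that few values of $\lambda$ can bring $\varphi_m$ or $\chi_m$ close to an integer.

### 4.1 Sensitivity to the damping

A dot denotes the derivative in $\lambda$ at fixed $S$. The messages are continuous and piecewise polynomial in $\lambda$, and statements on derivatives are understood outside a finite set. Put

$$u_m=\frac{\lambda\ell}L\,\dot\varphi_m,\qquad n_m=\lceil\chi_m\rceil,\qquad \kappa_m=\varepsilon^2Nn_m\lambda^{\tau_m-1}.$$

**Proposition 4.1.** *Consider a subinterval of $[\frac12+\gamma,1-N^{-c}]$ on which cycles $1,\dots,m-1$ are clean and have constant lengths. On this interval:*

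*(a) $(-1)^{m-1}u_m\ge\gamma(1+3\gamma)^{m-1}$, and $\dot\chi_m=(1+o(1))\dot\varphi_m$.*

*(b) If $m\ge2$, then $|u_m|\asymp|u_{m-1}|/x_m$. If $m$ exceeds a constant $m_0$, then $|u_m|\ge(1+2\gamma)|u_{m-1}|$.*

*(c) Let $j\le\min(m-1,N^{1-\gamma})$, and let $\nu_j$ be the number of cycles among the first $j$ that are not sharp. Then*

$$|u_j|=\kappa_2\cdots\kappa_j\,\exp\big(O(1+\nu_j/\log N)\big).$$

*Proof.* See Appendix B. ∎

### 4.2 Number of iterations

**Theorem 4.2.** *Let $0<b\le1$ and $0<\gamma<b/4$. There are $c\in(0,\gamma/4)$ and $N_0$ with the following property. For every $N\ge N_0$ and every $S$ satisfying (S1) and (S2), there is a set $\mathcal Z$ of Lebesgue measure at most $N^{-\gamma/2}$ such that, for all*

$$\lambda\in\Big[\frac12+\gamma,\ 1-N^{-c}\Big]\setminus\mathcal Z\qquad\text{and}\qquad 1\le t\le N^{b-\gamma},$$

*the output of AP at time $t$ is trivial and its residual is at least $P/10$.*

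*Proof.* See Appendix C. ∎

**Corollary 4.3.** *In the setting of Proposition 2.1, let $P_N$ be any penalties, not depending on $\lambda$, for which the energy has a minimizer with at most $K$ exemplars. Let $\beta<1$. Consider the set of $\lambda\in(1/2,1)$ for which AP produces a nontrivial output, or a residual below $P_N/10$, within $N^\beta$ iterations. Almost surely, its measure tends to zero.*

*Proof.* Take $b\in(\beta,1)$ and $\gamma<\min(b-\beta,b/4)$. For $N$ large the measure is at most $\gamma+N^{-c}+N^{-\gamma/2}$, and $\gamma$ is arbitrarily small. ∎

One may try to escape the oscillation by letting $\lambda$ tend to $1$ faster than the theorem allows. The messages then still need polynomially many iterations to converge.

**Proposition 4.4.** *Under (S1), for $N$ large and any $\lambda\in(0,1)$, the residual is at least $P/10$ for all $t\le1/(4\varepsilon)$. Hence, in the setting of Theorem 4.2, it is at least $P/10$ for all $1\le t\le N^c/4$ and all $\lambda\in[\frac12+\gamma,1)\setminus\mathcal Z$.*

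*Proof.* The off-diagonal availabilities are nonpositive, so the target of $r_t(k,k)$ is at least $-1-\delta$. The same bound follows for the targets of the availabilities. All these messages are thus at least $-\varepsilon t(1+\delta)$. The target of $r_t(k,k)$ is then at most $-1+\varepsilon t(1+\delta)+\delta$, and the residual is at least $1-2\varepsilon t(1+\delta)-\delta\ge\frac12-2\delta$. ∎

Since $c<\gamma/4$, the set $\mathcal Z$ fills a vanishing fraction of every interval of length at least $N^{-c}$.

## 5 Discussion and perspectives

The thermodynamic limit considered in [6] makes sense for the minimizer of the energy. For most damping factors, the standard algorithm does not reach it in fewer than $N^{3-o(1)}$ operations. The cause is that a self-availability sums $N-1$ responsibilities which all change sign at the same iteration. This strengthens the case for the divide-and-conquer strategy of [6], since small blocks save iterations as well as work per iteration. At fixed depth, however, the blocks still grow with $N$, and Corollary 4.3 applies to each block of the first level.

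The results have several limits. They are asymptotic, and we have not estimated $N_0$. The set $\mathcal Z$ depends on $N$ and on the data, so for one prescribed value such as $\lambda=0.9$ only the first cycle, and hence Proposition 3.2, is guaranteed. We do not cover sparse similarities, sequential updates, or a penalty comparable to the dissimilarities, such as the usual median choice. Finally, Theorem 4.2 is only a lower bound. Our argument stops at the first cycle that is not clean, and we do not know whether the true convergence time is polynomial.

It would be natural to study soft-constraint AP [18] in the same way, since it caps the self-availability and so limits the size of a burst.

## Appendix A. Proof of Proposition 3.1

Write $\rho_t(k)=r_t(k,k)$ and $\alpha_t(k)=a_t(k,k)$. From now on $r_t$ and $a_t$ denote off-diagonal messages only. Since $a_t\le0$, we always have $\rho_t\ge-1-\delta$. Hence the target used to compute $a_t(i,k)$ is $0$ if $t$ is a burst, and $\min(0,\rho_t(k))$ if $t$ is quiet.

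We also record bounds on derivatives, for use in Appendix B. They refer to an interval of $\lambda$ on which the sequence of bursts and quiet times is fixed.

**The first two steps.** We have $r_1(i,k)=\varepsilon(\min_{l\notin\{i,k\}}d_{il}-d_{ik})$. By (S1) and (S2),

$$\alpha_1=O(\delta),\qquad \rho_1=-\varepsilon+O(\delta),\qquad a_1=-\varepsilon^2+O(\delta),\qquad r_2=\varepsilon^3+O(\delta),\tag{A.1}$$

and the error terms have derivatives $O(\delta)$. This proves the first sentence of the proposition, and gives $N^{2\sigma}\delta\le x_1\le\varepsilon/2$.

**Relaxation of $a$ and $\rho$.** Suppose that each of the times $2,\dots,t$ is quiet or a burst, that consecutive bursts are between $\sigma L$ and $2L$ steps apart, and that $t$ comes $j\le2L$ steps after the last burst. We claim that the $a_t(i,k)$ differ from one another by $O(Q\delta)$, and that

$$\big|a_t+\tfrac12\big|+\big|\rho_t+\tfrac12\big|+|\dot a_t|\le Q(\lambda^j+\delta).\tag{A.2}$$

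Define scalars by $R_1=-\varepsilon$, $A_1=-\varepsilon^2$ and

$$R_{t+1}=\lambda R_t-\varepsilon(1+A_t),\qquad A_{t+1}=\lambda A_t+\varepsilon R_{t+1}\mathbf 1_{\{t+1\text{ quiet}\}}.$$

They remain in $[-1,0]$. Also $1+A_t\ge\varepsilon(1+R_t)$, so $R_{t+1}\le-\varepsilon^2+(\lambda-\varepsilon^2)R_t\le-\varepsilon^2$.

Let $e_t=\max|a_t-A_t|$ and $e'_t=\max|\rho_t-R_t|$. Then

$$e'_{t+1}\le\lambda e'_t+\varepsilon e_t+\varepsilon\delta,\qquad e_{t+1}\le\lambda e_t+\varepsilon e'_{t+1}\mathbf 1_{\{t+1\text{ quiet}\}}.$$

The quantity $\Phi_t=e_t+\lambda e'_t$ thus satisfies $\Phi_{t+1}\le\Phi_t+\varepsilon\delta$ at a quiet time, and $\Phi_{t+1}\le(1-\varepsilon^2)\Phi_t+\varepsilon\delta$ at a burst. Hence $\Phi_t\le CL\delta/\varepsilon\le Q\delta$, whatever the number of cycles.

In particular $\rho_t<0$, so $\tilde a=a-A$ and $\tilde\rho=\rho-R$ satisfy exactly

$$\tilde\rho_{t+1}(i)=\lambda\tilde\rho_t(i)-\varepsilon\Big[d_{ii}+\max_{l\ne i}\big(\tilde a_t(i,l)-d_{il}\big)\Big],$$

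$$\tilde a_{t+1}(i,k)=\lambda\tilde a_t(i,k)+\varepsilon\tilde\rho_{t+1}(k)\mathbf 1_{\{t+1\text{ quiet}\}}.$$

Their derivatives obey the same two inequalities with source terms $O(Q\delta)$. They are therefore $O(Q\delta)$ as well.

At a quiet time the vector $(R+\frac12,A+\frac12)$ is multiplied by

$$M=\begin{pmatrix}\lambda&-\varepsilon\\ \varepsilon\lambda&\lambda-\varepsilon^2\end{pmatrix}.$$

This matrix has determinant $\lambda^2$ and trace in $(0,2\lambda)$, so both eigenvalues have modulus $\lambda$. Thus $\|M^j\|\le C(1+j)\lambda^j$, and the derivative of $M^j$ has norm at most $C(1+j)^3\lambda^j$. Over a complete quiet period both are $o(1)$, so $\dot R$ and $\dot A$ are bounded at all bursts, by induction. The claim follows.

**The burst.** We now argue by induction on $m$ and drop this index. From $N^{2\sigma}\delta\le x\le\varepsilon/2$ we get

$$N^\sigma\le\Lambda\le N/2,\quad \sigma L\le\chi\le L,\quad 1/\Lambda\le Q\eta,\quad Q\eta=o(\varepsilon g),\quad g\le2N^{-\sigma}.\tag{A.3}$$

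With $n=\lceil\chi\rceil$, summing a geometric series gives

$$G(\Lambda)=1+\frac{\varepsilon n}\lambda\Lambda-\frac{\lambda^{-n}}2=\frac{\varepsilon n}\lambda\Lambda\Big(1+O\Big(\frac1{\log N}\Big)\Big)\asymp\Lambda\log N.\tag{A.4}$$

So $\varphi-\chi=(\log\log N+O(1))/\ell$. It follows that $n+1<\tau\le2L$ and $\lambda^\tau\Lambda\asymp1/\log N$.

By the claim, up to time $t_m$ the targets of the $r(i,k)$ are at most $2$, and for fixed $i$ they differ by $O(Q\delta)$. The same then holds for the messages. At the burst, every column sum $\sum_{i\ne k}r_{t_m}(i,k)$ therefore equals $Nx+O(QN\delta)$. Also $\alpha_{t_m-1}\le1$, by (A.1) or by the decay in the previous cycle. Hence

$$\alpha_{t_m}(k)=\Lambda\big(1+O(Q\eta)\big)\qquad\text{for all }k.\tag{A.5}$$

**The quiet period.** Suppose that the times $t_m+1,\dots,t_m+j$ are quiet, so that $\alpha_{t_m+j}=\lambda^j\alpha_{t_m}$. The target of $r(i,k)$ evaluated at time $t_m+j$ is the smaller of

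$$1-\lambda^j\alpha_{t_m}(i)+d_{ii}-d_{ik}\qquad\text{and}\qquad-\max_{l\notin\{i,k\}}\big(a_{t_m+j}(i,l)-d_{il}\big)-d_{ik}.$$

Bounding it by the first expression gives $r_{t_m+j}(i,k)\le4-\varepsilon j\lambda^{j-1}\alpha_{t_m}(i)$, as long as the times strictly between $t_m$ and $t_m+j$ are quiet. The subtracted term is log-concave in $j$, and tends to infinity with $N$ at both $j=1$ and $j=n+1$. So the times $t_m+1,\dots,t_m+n+1$ are quiet.

If $\lambda^j\Lambda\ge3$, the first expression is the smaller one. Otherwise $\lambda^j\le Q\eta$, and by (A.2) the second equals $\frac12+O(Q\eta)$, with derivative $O(Q\eta)$. The first minus the second is then $\frac12(1-\lambda^{j-\chi})+O(Q\eta)$. So the first is used for $j\le\chi-g$ and the second for $j\ge\chi+g$, and at most one value of $j$ is undecided.

The first expression is thus used exactly for $j<n'$, where $n'=n'(i,k)$ satisfies $|n'-n|\le1$, and $n'=n$ if the cycle is sharp. For $j\ge n+1$, as long as the preceding times are quiet, summing the targets gives

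$$r_{t_m+j}(i,k)=\lambda^jr_{t_m}(i,k)-\varepsilon n'\lambda^{j-1}\alpha_{t_m}(i)+\tfrac12\big(1+\lambda^{j-n'}\big)+O(Q\eta),\tag{A.6}$$

where the error term has derivative $O(Q\eta)$.

Each target can also be written as $\frac12-(\lambda^j\alpha_{t_m}(i)-\frac12)_++O(Q\eta)$. Summing in this form gives $\frac12-\lambda^jG(\alpha_{t_m}(i))+O(Q\eta)$. By (A.4) and (A.5),

$$r_{t_m+j}(i,k)=\tfrac12-\tfrac12\lambda^{j-\varphi}\big(1+O(Q\eta)\big)+O(Q\eta).$$

Let the cycle be clean. Since $Q\eta=o(\varepsilon g)$, this is negative for $j\le\tau-1$. For $j=\tau$ it lies between $\varepsilon g/3\ge N^{2\sigma}\delta$ and $\varepsilon/2$. This proves (3.1) and the bounds on $x_{m+1}$, and completes the induction.

**Output and residual.** If $\lambda^j\Lambda\ge3$, every point is an exemplar under all three rules, because $\alpha$ dominates the other terms. Otherwise, by (A.2) and (A.5), rules 1 and 3 test the sign of

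$$\lambda^j\Lambda-\tfrac12+O(Q\eta)=\tfrac12\big(\lambda^{j-\chi}-1\big)+O(Q\eta).$$

This is positive for $j\le\chi-g$ and negative for $j\ge\chi+g$. Under rule 2, at a quiet time the diagonal entry wins by at least $\lambda^\tau\Lambda-O(Q\eta)>0$. This proves (a) and (c).

At the burst, $r>0$ while its target is below $-1$. At a quiet time the target of $\alpha$ is $0$. So either some $\alpha(i)$ is at least $1/10$, or the targets of the $r(i,k)\le0$ equal $\frac12+o(1)$. In all cases the residual is at least $1/10$. ∎

## Appendix B. Proof of Proposition 4.1

Put $\theta_m=\chi_m/L$ and $v_m=\lambda\dot x_m/(Lx_m)$. Then $0\le\theta_m\le1$, and $\theta_m\ge1-5c$ whenever $x_m\ge N^{-4c}$. By (A.4), the total logarithmic derivative of $G(\Lambda_m)$ is $(1+o(1))\dot x_m/x_m+O(1/\varepsilon)$. Since $1/\varepsilon=O(L/\log N)$ and $\varphi_m-\chi_m=o(L)$,

$$u_m=\theta_m+v_m+o(1+|v_m|),\qquad \frac{\lambda\ell}L\dot\chi_m=\theta_m+v_m+o(1).\tag{B.1}$$

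The second assertion of (a) thus follows from the first.

To compare individual derivatives with their mean, let

$$X_m=|\dot x_m|+Lx_m,\qquad B_m=\max_{i\ne k}|\dot r_{t_m}(i,k)|,\qquad E_m=\max_k\Big|\frac{\dot\alpha_{t_m}(k)}{\varepsilon N}-\dot x_m\Big|.$$

Let $p_1=0$ and $p_m=2\gamma(1+3\gamma)^{m-2}$ for $m\ge2$. We prove by induction that

$$B_m\le X_m\log N,\qquad E_m\le X_m/\sqrt{\log N},\tag{B.2}$$

$$u_m\ge1-6c+p_m\quad(m\text{ odd}),\qquad u_m\le-p_m\quad(m\text{ even}).\tag{B.3}$$

Note that (B.3) implies (a). For $m=1$, (A.1) shows that $\dot x_1$, $B_1$ and $E_1$ are $O(\varepsilon^2)$, while $Lx_1\asymp\varepsilon^2\log N$. So (B.2) holds, $v_1=o(1)$, and (B.3) holds.

**One cycle.** Assume (B.2) and (B.3) at rank $m$, and let cycle $m$ be clean and of constant length. By (A.4), $\kappa_mx_m=y_m(1+O(1/\log N))$, and $y_m\in[\lambda/2,1/2]$. Since $|u_m|\ge\gamma$, (B.1) gives

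$$\kappa_mX_m\asymp L(1+|v_m|)\asymp L|u_m|.$$

Set $\xi_m=Q/N$ if cycle $m$ is sharp and $\xi_m=1/\log N$ otherwise. Put $\Delta_m=L/\log N+\xi_mL|u_m|$. Differentiating (A.6) at $j=\tau_m$ gives

$$\dot r_{t_{m+1}}(i,k)=-\kappa_m\frac{\dot\alpha_{t_m}(i)}{\varepsilon N}-\frac{y_m\tau_m}\lambda+O(\Delta_m).\tag{B.4}$$

The contributions are as follows.

- The term $\lambda^{\tau_m}\dot r_{t_m}$ is at most $(Q/N)\kappa_mX_m$ in absolute value, by (B.2).
- Replacing $n'$ by $n_m$ costs nothing in a sharp cycle, and $O(\kappa_mX_m/\log N)$ otherwise.
- Differentiating the factor $\varepsilon\lambda^{\tau_m-1}$ gives $-y_m\tau_m/\lambda+O(L/\log N)$.
- The remaining terms are $O(1/\varepsilon)$.

Hence $B_{m+1}=O(L|u_m|)$, and averaging (B.4) gives

$$\dot x_{m+1}=-\kappa_m\dot x_m-\frac{y_m\tau_m}\lambda+O(\kappa_mE_m+\Delta_m)=-\frac{y_mL}\lambda\,u_m\,(1+o(1)).\tag{B.5}$$

Next we differentiate

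$$\alpha_{t_{m+1}}(k)=\lambda^{\tau_m}\alpha_{t_m}(k)+\varepsilon\sum_{i\ne k}r_{t_{m+1}}(i,k).$$

The main terms of (B.4) do not depend on $k$, so $N^{-1}\sum_{i\ne k}\dot r_{t_{m+1}}(i,k)=\dot x_{m+1}+O(\Delta_m)$. After division by $\varepsilon N$, the other terms are $O(\lambda^{\tau_m}X_m+1)=O(\Delta_m)$. Therefore

$$E_{m+1}=O(\Delta_m).\tag{B.6}$$

This bound does not involve $E_m$, so these errors do not accumulate. As $|\dot x_{m+1}|\asymp L|u_m|$ and $\Delta_m=O(L|u_m|/\log N)$, (B.2) holds at rank $m+1$.

**Alternation of signs.** By (B.1) and (B.5),

$$u_{m+1}=\theta_{m+1}-q\,u_m,\qquad q=(1+o(1))\frac{y_m}{x_{m+1}}\ge1+3\gamma,\tag{B.7}$$

because $y_m/x_{m+1}\ge\lambda/\varepsilon\ge1+4\gamma$. If $m$ is odd and $12c\le\gamma$, then

$$u_{m+1}\le1-(1+3\gamma)(1-6c+p_m)\le-2\gamma-(1+3\gamma)p_m\le-p_{m+1}.$$

If $m$ is even, then $u_{m+1}\ge\theta_{m+1}+qp_m$, with $p_m\ge2\gamma$. Either $\theta_{m+1}\ge1-5c$, or $x_{m+1}<N^{-4c}$ and then $q\ge N^{4c}/5$. In both cases $u_{m+1}\ge1-6c+p_{m+1}$. This closes the induction and proves (a).

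Since $|u_m|$ and $|u_{m+1}|$ are at least $\gamma$, (B.7) gives $|u_{m+1}|\asymp q|u_m|\asymp|u_m|/x_{m+1}$. It also gives $|u_{m+1}|\ge(1+2\gamma)|u_m|$ as soon as $|u_m|\ge1/\gamma$. This proves (b).

**The product formula.** For $m\ge2$, both $|\dot x_{m+1}|$ and $\kappa_m|\dot x_m|$ are $\asymp L|u_m|$. By (B.5), (B.6) and (a),

$$\log\frac{|\dot x_{m+1}|}{\kappa_m|\dot x_m|}=O\big(\xi_m+\xi_{m-1}+(1+3\gamma)^{-m}\big).$$

We sum over $2\le m\le j$, and use $|\dot x_2|\asymp L$, $|\dot x_{j+1}|\asymp L|u_j|$ and $jQ/N\le1$. This gives (c). ∎

## Appendix C. Proof of Theorem 4.2

At $t=1$ the output is trivial, and by (A.1) the residual is at least $1-\varepsilon-\varepsilon^2-O(\delta)\ge1/10$. By Proposition 3.1 it is enough to show that, outside a small set of $\lambda$, the first $T=\lfloor N^{b-\gamma}\rfloor$ cycles are clean and sharp.

Divide $[\frac12+\gamma,1-N^{-c}]$ into at most $Q$ closed intervals of length at most $N^{-3c}$, and fix one of them, $I$. On $I$ the quantities $\varepsilon$, $\ell$, $L$ and $\lambda^j$, for $0\le j\le2L$, are constant up to a factor $1+o(1)$.

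**The tree of intervals.** We construct families $\mathcal P_m$ of disjoint closed intervals, on each of which cycles $1,\dots,m-1$ are clean and have constant lengths. We start from $\mathcal P_1=\{I\}$.

Let $\omega\in\mathcal P_m$, with $m\le T$. By Proposition 4.1(a), $\varphi_m$ and $\chi_m$ are strictly monotone on $\omega$, with comparable derivatives. Since $x_m=\lambda^{-\chi_m}/(2\varepsilon N)$, we have the following property.

$(*)$ On a subinterval of $\omega$ where $\varphi_m$ or $\chi_m$ varies by at most $2$, both $x_m$ and $g_m$ vary by a bounded factor.

For an integer $\tau$, let $h=h(\omega,\tau)$ be the maximum of $g_m$ on $\{\lambda\in\omega:\tau-1\le\varphi_m\le\tau\}$, when this set is not empty. On this set $h\le Cg_m$, by $(*)$. Define

$$\omega_\tau=\{\lambda\in\omega:\ \tau-1+h\le\varphi_m\le\tau-h\},$$

$$\mathcal Z(\omega)=\big\{\lambda\in\omega:\ \varphi_m\text{ or }\chi_m\text{ is within }2h(\omega,\lceil\varphi_m\rceil)\text{ of an integer}\big\}.$$

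On the interval $\omega_\tau$, cycle $m$ is clean and has length $\tau$. We put $\omega_\tau$ in $\mathcal P_{m+1}$, and call it a child of $\omega$, if it contains a point that lies neither in $\mathcal Z(\omega)$ nor in $\mathcal Z(\omega')$ for any ancestor $\omega'$ of $\omega$. An interval has $O(L)$ children.

Let $\mathcal Z$ be the union of the sets $\mathcal Z(\omega)$ over all $\omega\in\mathcal P_m$, all $m\le T$ and all $I$. A value $\lambda\notin\mathcal Z$ belongs to an interval of every generation, so its first $T$ cycles are clean and sharp. It remains to bound $|\mathcal Z|$.

**Bounded distortion.** We claim that $|\dot\varphi_m|$ varies by a bounded factor on each child $\omega_\tau$.

By Proposition 4.1(a,b), $|\dot\chi_j|\le C(1+2\gamma)^{j-m}|\dot\varphi_m|$ for $j\le m$. As $\varphi_m$ varies by at most $1$ on $\omega_\tau$, the variation of $\chi_j$ there is at most $C(1+2\gamma)^{j-m}$.

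For $j\le m-C\log N$ this variation is less than $1/N$, hence less than the margin $h$ used at generation $j$. At some point of $\omega_\tau$, the distance from $\chi_j$ to the integers exceeds twice that margin. So cycle $j$ is sharp and $n_j$ is constant on all of $\omega_\tau$.

For each of the remaining $O(\log N)$ indices, $n_j\ge\sigma\log N$ varies by $O(1)$. Consequently $\nu_m=O(\log N)$, and $n_2\cdots n_m$ varies by a bounded factor.

Finally, the logarithmic derivative of $\prod_{j=2}^m\varepsilon^2\lambda^{\tau_j-1}$ is $O(mL)$, while $|\omega_\tau|\le CL^{-1}(1+3\gamma)^{-m}$ by Proposition 4.1(a). So this product also varies by a bounded factor. The claim follows from Proposition 4.1(c).

**Total weight.** For $\omega\in\mathcal P_m$ let

$$w(\omega)=\sup_\omega\frac1{|\dot\varphi_m|},\qquad W_m=\sum_{\omega\in\mathcal P_m}w(\omega).$$

We show that $W_m\le C$ for all $m\le T$. This holds for $m=1$.

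Consider first the child of $\omega$ with the largest $\tau$. By Proposition 4.1(b), its weight is at most $Cw(\omega)$, and at most $w(\omega)/(1+2\gamma)$ if $m\ge m_0$.

For any other child $\omega_\tau$, the interval $\varphi_m(\omega)$ extends beyond $\tau$. So on $\omega_\tau$ the function $\psi=\tau-\varphi_m$ ranges over an interval $[h,\psi_{\max}]$ that starts exactly at $h$. By (3.1), $x_{m+1}\le\psi$, and Proposition 4.1(b) gives $1/|\dot\varphi_{m+1}|\le C\psi/|\dot\varphi_m|$. Using bounded distortion,

$$w(\omega_\tau)\le C\big((\psi_{\max}-h)+h\big)\sup_{\omega_\tau}\frac1{|\dot\varphi_m|}\le C|\omega_\tau|+Ch\,w(\omega).$$

The margins $h$ of the children of $\omega$ add up to $O(LN^{-\sigma})=o(1)$, and the lengths of the intervals of $\mathcal P_{m+1}$ add up to at most $1$. Hence $W_{m+1}\le CW_m+C$ for all $m$, and

$$W_{m+1}\le\frac{W_m}{1+\gamma}+C\qquad\text{for }m\ge m_0 .$$

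So $W_m$ is bounded.

**The excluded measure.** Let $\omega\in\mathcal P_m$, with $m\ge2$, and let $\hat\omega$ be its parent. By Proposition 4.1(a,b), for $f=\varphi_m$ and for $f=\chi_m$,

$$\frac1{|\dot f|}\le C\,x_m\,w(\hat\omega)\qquad\text{on }\omega.$$

On $\mathcal Z(\omega)$, one of these two functions is within $Cg_m\le CN^{3\sigma}\delta/x_m$ of one of $O(L)$ integers. Near each integer, $x_m$ is constant up to a bounded factor by $(*)$, so the two factors $x_m$ cancel. This gives

$$|\mathcal Z(\omega)|\le CLN^{3\sigma}\delta\,w(\hat\omega).$$

Each parent has $O(L)$ children, so generation $m$ excludes a measure at most $CL^2N^{3\sigma}\delta\,W_{m-1}\le QN^{3\sigma}\delta$. The bound $QN^{3\sigma}\delta$ also holds for $m=1$, where $1/x_1\le Q$ and $1/|\dot f|\le C$. Summing over $m\le T$ and over the intervals $I$,

$$|\mathcal Z|\le QN^{3\sigma}\delta\,T\le QN^{-5\gamma/8}\le N^{-\gamma/2}.\qquad∎$$
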